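\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}

\title{Benign Overfitting and the Critical Level of Feature Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noise in the features of a random feature model acts as an implicit ridge penalty. Li, Su and Sejdinovic proposed it as an explanation of \textit{benign overfitting} that needs no assumption on the data distribution. We ask how small the risk in their model can be. Take $n$ samples, $s\asymp n^{\gamma}$ Gaussian process features, feature noise of total variance $s^{-\alpha}$, label noise of variance $\sigma^2$ and a bounded kernel with eigenvalues of order $j^{-b}$. The eigenfunctions and the data distribution are arbitrary. We find a phase transition at $\alpha_*=(b+\gamma-2)/\gamma$. For $\alpha<\alpha_*$, the best possible rate is $n^{-r}$ with $r=\min\{\gamma-1,(b-1)/b,\gamma(\alpha_*-\alpha)/b\}$. For $\alpha\geq\alpha_*$, the expected excess risk is infinitely often at least $(C_*-o(1))\sigma^2/\log n$, where
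\[
C_*=\frac{\pi^2}{6\log\big(1+\frac{\gamma-1}{b-1}\big)}.
\]
An explicit kernel on the unit interval attains this constant at $\alpha=\alpha_*$, for all $b,\gamma>1$. When $b+\gamma\leq3$, it also attains it for every larger $\alpha$ and with no feature noise at all. The lower bounds come from a sharp, distribution-free inequality between the variance of ridge regression and the decay of its leverage scores.
\end{abstract}

\section{Introduction}
Suppose that a regression function is estimated from $n$ noisy observations by a linear combination of $s$ random features \cite{rahimi}. When $s>n$, the data can usually be fitted exactly, and a natural estimator is the exact fit whose coefficients have the smallest norm. It reproduces all of the label noise, and yet it may predict well \cite{zhang,belkin}. This is called \textit{benign overfitting}. For covariates with independent subgaussian coordinates, the spectrum of the covariance operator determines whether the label noise is harmless \cite{bartlett,tsigler}. Kernel eigenfunctions are rarely independent, so it matters what can be said without this assumption.

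Li, Su and Sejdinovic \cite{lss} studied a model in which the features are sample paths of a Gaussian process, observed with additive noise of total variance $\sigma_0^2=s^{-\alpha}$. Such noise regularizes, as noise in the inputs is long known to do \cite{bishop}. They allow any trace-class kernel and any data distribution. Under a condition on the empirical spectrum, they state a variance bound of order $s/n^2$, and they suggest that the decay of the noise can be designed to make the risk optimal. This raises two questions. How small can the risk be for a given spectrum, width and noise level? How fast may the noise vanish before it stops being useful?

Earlier lower bounds do not answer these questions. Muthukumar et al.\ \cite{muthukumar} showed that interpolation costs order $n/s$, and Holzm\"uller \cite{holzmuller} proved the distribution-free bound $\sigma^2n/(s+1-n)$. That bound involves neither the spectrum nor the noise level. The bounds which do involve the spectrum restrict the eigenfunctions. For a power-law spectrum, Mallinar et al.\ \cite{mallinar} predicted a constant excess risk from a Gaussian ansatz, and Cheng et al.\ \cite{cheng} proved it for independent subgaussian features. Rakhlin and Zhai \cite{rakhlin} proved inconsistency for the Laplace kernel. The closest result to ours is due to Li, Zhang and Lin \cite{lzl}. They show that kernel interpolation has risk $\Omega(n^{-\varepsilon})$ for every $\varepsilon>0$, assuming a power-law spectrum, H\"older continuity and an optimal embedding index. On the positive side, Barzilai and Shamir \cite{barzilai} give upper bounds under pointwise conditions on the eigenfunction expansion, and Haas et al.\ \cite{haas} obtain benign overfitting in fixed dimension from spiky kernels that change with $n$.

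We fix the decay of the spectrum and optimize over all kernels and data distributions. Our contributions are as follows.
\begin{itemize}
\item Theorem \ref{thm:main} locates the noise exponent $\alpha_*$ at which polynomial rates become impossible, and gives the exact optimal exponent for every $\alpha<\alpha_*$.
\item For $\alpha\geq\alpha_*$, it gives a lower bound $C_*\sigma^2/\log n$. An example attains the constant $C_*$ at the critical point, and beyond it when $b+\gamma\leq3$.
\item Proposition \ref{prop:lev} is a sharp inequality for kernel ridge regression which holds for every distribution. Proposition \ref{prop:finite} turns it into a finite sample lower bound for arbitrary spectra, widths and noise levels.
\item Corollary \ref{cor:prob} extends the lower bounds to high probability guarantees. Corollary \ref{cor:width} bounds the width that benign overfitting requires when the noise is too weak.
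\end{itemize}

None of the lower bounds uses independence, smoothness or an embedding condition for the eigenfunctions. Several of our ingredients are known. The Gaussian conditioning in Lemma \ref{lma:bv} is that of Jacot et al.\ \cite{jacot}; see also \cite{dern}. Exchangeability and leave-one-out identities are used for lower bounds in \cite{mourtada,holzmuller}, and monotonicity of the variance in the ridge is used in \cite{lzl}. Our main example combines the typewriter sequence of real analysis with an occupancy calculation of the kind studied by Karlin \cite{karlin}.

\section{Definitions and Notations}
\subsection{Kernel Ridge Regression and Leverage}
\begin{defn}[Design]
A design is a pair $(K,\rho)$, where $\rho$ is a probability measure on a space $\mathcal X$, and $K(x,x')=\langle\phi(x),\phi(x')\rangle$ for a measurable map $\phi:\mathcal X\to\ell_2$ with $\int K(x,x)\,d\rho<\infty$.
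\end{defn}
We write $\mathcal H$ for the reproducing kernel Hilbert space of $K$. The nonzero eigenvalues of $\Sigma=\E_x[\phi(x)\otimes\phi(x)]$ are $\lambda_1\geq\lambda_2\geq\dots$, and their tail sums are $T_k=\sum_{j>k}\lambda_j$.

Let $X=(x_1,\dots,x_n)$ be i.i.d.\ from $\rho$, with Gram matrix $\bK$. Put $\bK_\tau=\bK+\tau I$ for $\tau\geq0$. When $\bK_\tau$ is invertible, kernel ridge regression predicts $\bw_\tau(x|X)^TY$ from labels $Y$, where $\bw_\tau(x|X)=\bK_\tau^{-1}K(X,x)$. Its variance per unit of label noise is
\[
U_\tau(X)=\E_x\|\bw_\tau(x|X)\|^2,
\]
which is non-increasing in $\tau$. The posterior variance at $x$ is
\begin{equation}\label{eq:v}
v_\tau(x|X)=K(x,x)-K(x,X)\bK_\tau^{-1}K(X,x)
=\min_{\bu\in\mathbb R^n}\Big\{\Big\|\phi(x)-\sum_i\bu_i\phi(x_i)\Big\|^2+\tau\|\bu\|^2\Big\}.
\end{equation}
Let $H=\bK\bK_\tau^{-1}=I-\tau\bK_\tau^{-1}$. We write $d_\tau(X)=\Tr H$, and $h_{n,\tau}=H_{11}$ for the \textit{leverage} of one point in a sample of size $n$. Thus $\E d_\tau(X)=n\E h_{n,\tau}$.

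Let $X_{-i}$ be the sample without $x_i$, and let $H^{-i}$ be its matrix $H$. Block inversion gives
\begin{equation}\label{eq:diag}
(\bK_\tau^{-1})_{ii}=\frac1{v_\tau(x_i|X_{-i})+\tau},
\end{equation}
and, for $\tau>0$ and $i\neq j$,
\begin{equation}\label{eq:loo}
\bw_\tau(x_i|X_{-i})_j=\frac{H_{ij}}{1-H_{ii}},\qquad
H^{-j}_{ii}=H_{ii}+\frac{H_{ij}^2}{1-H_{jj}}.
\end{equation}

\subsection{Noisy Random Features}
We use the model of \cite{lss}, without truncating the kernel. Let $F_1,\dots,F_s$ be independent centered Gaussian processes with covariance $K$. The noisy feature vector of $x$ is
\[
\bz_x^\xi=\frac1{\sqrt s}\big(F_1(x),\dots,F_s(x)\big)^T+\xi,\qquad
\xi\sim\mathcal N\Big(0,\frac{\sigma_0^2}sI_s\Big).
\]
Each training point and the test point receive independent copies of $\xi$. The noisy training features are the rows of $\bZ\in\mathbb R^{n\times s}$. The labels are $y_i=f_*(x_i)+\epsilon_i$, where the $\epsilon_i$ are i.i.d.\ with mean $0$ and variance $\sigma^2$, and are independent of everything else. The minimum norm least squares (MNLS) estimator is $\tilde\beta=\bZ^\dagger Y$.

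The design stays fixed as $n$ grows. The width $s=s_n$ and the noise level $\sigma_0^2=\tau_n$ may depend on $n$.

\subsection{Bias-Variance Decomposition}
The excess risk is $R_n=\E_{x,\xi,\epsilon}\big(\tilde\beta^T\bz_x^\xi-f_*(x)\big)^2=\bB_n+\bV_n$, where $\xi$ is the noise at the test point and
\[
\bB_n=\E_{x,\xi}\big((\bz^\xi_x)^T\bZ^\dagger f_*(X)-f_*(x)\big)^2,\qquad
\bV_n=\sigma^2\,\E_{x,\xi}\big\|(\bZ^\dagger)^T\bz_x^\xi\big\|^2 .
\]
These are random variables, and $\E$ without a subscript averages over everything. We prove our lower bounds for the truncated quantity
\[
u_n=\E\min\{\mu_n,4\},\qquad\text{where }\mu_n=\sigma^{-2}\,\E[\bV_n\mid X,\bZ].
\]
Clearly $\sigma^2u_n\leq\E\bV_n\leq\E R_n$ for every $f_*$. The next lemma is proved in Appendix \ref{app:bv}.

\begin{lma}\label{lma:bv}
Let $s\geq n+2$ and $\tau=\tau_n$, and suppose that $\bK_\tau$ is almost surely invertible. Put $\bar v=\E_xv_\tau(x|X)$. Then $\mu_n\geq U_\tau(X)$. Moreover, given $X$, with probability at least $1/2$,
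\begin{equation}\label{eq:half}
\mu_n\geq\frac{(\bar v+\tau)\Tr(\bK_\tau^{-1})}{2s}.
\end{equation}
The expected variance is
\begin{equation}\label{eq:var}
\E\bV_n=\sigma^2\,\E U_\tau(X)+\sigma^2\,\frac{\E\big[(\bar v+\tau)\Tr(\bK_\tau^{-1})\big]}{s-n-1},
\end{equation}
and for $f_*\in\mathcal H$,
\begin{equation}\label{eq:bias}
\E\bB_n\leq\|f_*\|_{\mathcal H}^2\Big(2\,\E\bar v+\frac{\tau}{s-n-1}\Big).
\end{equation}
\end{lma}
We call the two terms of Eq.~\eqref{eq:var} the \textit{kernel term} and the \textit{width term}.

\section{Limits of Benign Overfitting with Noisy Random Features}
Our results use the following assumptions.
\begin{enumerate}
\item[A.1] Kernel Condition: $\Sigma$ has finite trace and infinite rank.
\item[A.2] Label Noise Condition: $0<\sigma^2<\infty$.
\item[A.3] Interpolation Condition: $s_n\geq n+2$, and $\bK$ is almost surely invertible whenever $\tau_n=0$.
\item[A.4] Power Law Condition: $\sup_xK(x,x)<\infty$ and $\lambda_j\asymp j^{-b}$ with $b>1$. The width $s_n\asymp n^\gamma$ is non-decreasing, with $\gamma>1$. The noise level is $\tau_n=s_n^{-\alpha}$ with $0\leq\alpha\leq\infty$, where $\alpha=\infty$ means no feature noise.
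\end{enumerate}
Assumption A.3 ensures that the estimator interpolates. Assumption A.4 combines the polynomial spectrum, the polynomial width and the noise schedule considered in \cite{lss}.

\begin{theorem}\label{thm:main}
Under A.1--A.4, define
\[
\alpha_*=\frac{b+\gamma-2}{\gamma},\qquad
r=\min\Big\{\gamma-1,\ \frac{b-1}b,\ \frac{\gamma(\alpha_*-\alpha)}b\Big\},\qquad
C_*=\frac{\pi^2}{6\log\big(1+\frac{\gamma-1}{b-1}\big)}.
\]
\begin{itemize}
\item[a.] Let $\alpha<\alpha_*$. Every design satisfies $\limsup_nn^r\,\E\bV_n>0$. There is a design with $\lambda_j=j^{-b}$ such that $\E R_n=O(n^{-r})$ for all $f_*\in\mathcal H$.
\item[b.] Let $\alpha\geq\alpha_*$. Every design satisfies
\[
\limsup_{n\to\infty}\ (\log n)\,\E\bV_n\geq C_*\sigma^2 .
\]
\item[c.] Let $\alpha=\alpha_*$, or let $\alpha>\alpha_*$ and $b+\gamma\leq3$. There is a design with $\lambda_j\sim j^{-b}$ such that, for all $f_*\in\mathcal H$,
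\[
\limsup_{n\to\infty}\ (\log n)\,\E R_n= C_*\sigma^2 .
\]
\end{itemize}
In both examples, $\rho$ is the uniform distribution on $[0,1)$.
\end{theorem}

The theorem separates three ranges of noise.
\begin{itemize}
\item[] \textbf{Case 1:} $\sigma_0^2\gtrsim n/s$, that is, $\alpha\leq1-1/\gamma$. The optimal exponent is $\min\{\gamma-1,1-1/b\}$, the same as for constant noise.
\item[] \textbf{Case 2:} $1-1/\gamma<\alpha<\alpha_*$. The third entry of $r$ replaces the second. It falls linearly to zero as $\alpha$ approaches $\alpha_*$.
\item[] \textbf{Case 3:} $\sigma_0^2\lesssim nT_n/s$, that is, $\alpha\geq\alpha_*$. No design has a polynomial rate, although the bound $n/s$ of \cite{holzmuller} is polynomially small.
\end{itemize}
With independent Gaussian eigenfunctions, the kernel term already stops decaying at $\sigma_0^2\asymp T_n$ \cite{tsigler}. The threshold over all designs is lower by the factor $n/s$. Part (c) with $\alpha=\infty$ shows that this model can overfit benignly with a power-law spectrum and no feature noise. Part (b) shows that noise is necessary for any rate faster than $1/\log n$.

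For comparison, the variance bound in \cite[Theorem 1]{lss} has the exponent $2-\gamma$. For $\gamma<2$, a design can achieve this exponent only if $2-\gamma\leq r$, which forces $\gamma\geq3/2$. By Corollary \ref{cor:prob} below, the same is true with high probability. So that bound cannot hold in the generality stated. (Its proof drops a factor $\hat\lambda_{k+1}$ from the lower bound on $\mu_n(A^\xi)$, in the notation of \cite{lss}.) When $r>\max\{0,2-\gamma\}$, our example does better than that bound, and it does so for $s\gg n^2$ as well.

\subsubsection*{Motivation}
Consider the simplest learning problem, in which $K\equiv1$ and the ridge is negligible. The estimator is the sample mean, and the leverage and the variance both equal $1/n$. While the leverage falls from $1$ to $0$, the sum $\sum_nU/n$ accumulates $\sum_nn^{-2}=\pi^2/6$. We show that no design can lower its leverage more cheaply. Define
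\[
G(h)=\sum_{j=0}^\infty\frac{h^2}{(1+jh)^2},\qquad h\geq0 .
\]
For $h>0$ this is the trigamma function at $1/h$. It satisfies $G(0)=0$ and $G(1)=\pi^2/6$.

\begin{prop}\label{prop:lev}
For every design, every $\tau>0$ and every $n\geq1$, with $X$ a sample of size $n$,
\[
\E G(h_{n,\tau})-\E G(h_{n+1,\tau})\leq\frac1n\,\E\min\{U_\tau(X),4\}.
\]
Equality holds for all $n$ and $\tau$ when $K\equiv1$.
\end{prop}

It remains to see when the leverage has to fall. Define the \textit{critical noise level}
\[
\eta_n=\frac{nT_n}{s_n}.
\]
If the noise at sample size $m$ is below $\eta_m$, the width term is small only when the leverage at ridge $\eta_m$ is close to $1$. At a later sample size, the decay of the spectrum forces the leverage at the same ridge to be close to $0$. Proposition \ref{prop:lev} then bounds the variance in between.

\begin{prop}\label{prop:finite}
Assume A.1--A.3. For all integers $1\leq m<N$ and $k\geq0$, and all $\tau\geq\max\{\eta_m,\tau_m,\dots,\tau_{N-1}\}$,
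\begin{equation}\label{eq:finite}
\sum_{n=m}^{N-1}\frac{u_n}{n}+\frac{10\,\tau}{\eta_m}\,u_m\ \geq\ \frac{\pi^2}6\Big(1-\frac kN-\frac{T_k}{\tau}\Big).
\end{equation}
\end{prop}

\begin{proof}[Sketch of proof for Theorem \ref{thm:main}]
Let $\theta=1+(\gamma-1)/(b-1)$. For $\alpha\geq\alpha_*$, Proposition \ref{prop:finite} says that the sizes between $m$ and about $m^\theta$ contribute at least $\pi^2/6$ to $\sum u_n/n$. They contribute $\log\theta$ to $\sum1/(n\log n)$, and the ratio is $C_*$. To attain it, we build a kernel from nested intervals. On each interval the estimator behaves like a sample mean, so each interval costs $\pi^2/6$ per unit of length. The lengths are chosen so that the intervals being learned sweep across $[0,1)$ once while $n$ grows to $n^\theta$. The full proof is in Section \ref{sec:pfmain}.
\end{proof}

\subsection{High Probability Guarantees}
The guarantees in \cite{lss} are stated with high probability. Because of the truncation in $u_n$, our lower bounds apply to such statements too.

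\begin{cor}\label{cor:prob}
Assume A.1--A.4. Let $t_n=n^{-r}$ if $\alpha<\alpha_*$, and $t_n=1/\log n$ otherwise. Suppose that numbers $\ell_n\geq0$ satisfy $\Pb(\bV_n>\sigma^2\ell_n)=o(t_n)$. Then $\limsup_n\ell_n/t_n>0$. If $\alpha\geq\alpha_*$, then $\limsup_n\ell_n/t_n\geq C_*$.
\end{cor}

\subsection{The Width Required by a General Spectrum}
Proposition \ref{prop:finite} is not restricted to power laws.

\begin{cor}\label{cor:width}
Assume A.1--A.3, and let $\tau_n$ be non-increasing with $\tau_n=O(\eta_n)$. If $\E\bV_n\to0$, then for every integer $q\geq1$,
\[
\frac{s_n}{n}\cdot\frac{T_{qn}}{T_n}\longrightarrow\infty .
\]
In particular, $\lambda_j\asymp e^{-j}$ requires $(\log s_n)/n\to\infty$, and polynomial width requires $\log(1/T_n)=o(\log^2n)$.
\end{cor}
Thus, for a rapidly decaying spectrum and a polynomial number of features, benign overfitting in expectation does need feature noise, whatever the data distribution.

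\section{Proofs}
The letters $c,C,\delta$ denote positive constants which may change from line to line. They may depend on the design and on the parameters in A.4, but not on sample sizes or summation indices. Under A.4 we put
\[
\kappa=b+\gamma-2=\gamma\alpha_*,\qquad\theta=\frac{\kappa}{b-1},
\]
so that $T_n\asymp n^{1-b}$, $\eta_n\asymp n^{-\kappa}$, $\tau_n\asymp n^{-\alpha\gamma}$ and $C_*=\pi^2/(6\log\theta)$.

\subsection{Proof of Proposition \ref{prop:lev}}
Appendix \ref{app:G} shows that $G'\geq1$, $G''\geq0$ and $G'''\geq0$ on $(0,\infty)$, and that $\Lambda:=G'(1)<2.41$. Consequently,
\begin{equation}\label{eq:G}
h\leq G(h)\leq\frac{\pi^2}6h,\qquad G(h)\geq\frac{\pi^2}6-\Lambda(1-h)\qquad(0\leq h\leq1).
\end{equation}
Shifting the index of the series gives
\begin{equation}\label{eq:shift}
G\Big(\frac h{1-h}\Big)-G(h)=\frac{h^2}{(1-h)^2}\qquad(0\leq h<1).
\end{equation}
The main step is an inequality for a pair of points.

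\begin{lma}\label{lma:pair}
Let $x,y\in[0,1)$, $A=1/(1-x)$ and $B=1/(1-y)$. For $0\leq t\leq\min\{xy,(1-x)(1-y)\}$,
\[
G(x+Bt)-G(x)+G(y+At)-G(y)\leq2ABt .
\]
\end{lma}
\begin{proof}
The left side is convex in $t$ and vanishes at $t=0$. It therefore suffices to treat the largest $t$, and we may assume $x\geq y>0$.

If $x+y\geq1$, then $t=1/(AB)$ and the right side equals $2$. The left side equals $2G(1)-G(x)-G(y)$. Since $G$ is convex and increasing, this is at most $2G(1)-2G(1/2)$, which is $2$ by Eq.~\eqref{eq:shift}.

If $x+y<1$, then $t=xy$, $x+Bt=Bx$ and $y+At=Ay$. In terms of divided differences, the left side is $t\,(B\,G[x,Bx]+A\,G[y,Ay])$. Eq.~\eqref{eq:shift} says that $G[x,Ax]=A$ and $G[y,By]=B$. Hence
\begin{align*}
B\,G[x,Bx]+A\,G[y,Ay]-2AB
&=A\big(G[y,Ay]-G[y,By]\big)-B\big(G[x,Ax]-G[x,Bx]\big)\\
&=(A-B)\big(Ay\,G[y,By,Ay]-Bx\,G[x,Bx,Ax]\big).
\end{align*}
Here $A\geq B$. Also $Ay\leq Bx$, because $x(1-x)-y(1-y)=(x-y)(1-x-y)\geq0$. Since $G''$ is non-negative and non-decreasing, second divided differences are non-negative and non-decreasing in each node. Thus $0\leq G[y,By,Ay]\leq G[x,Bx,Ax]$, and the last display is at most $0$.
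\end{proof}

Now take a sample $X^+$ of size $n+1$, with its matrix $H$, and put $A_i=1/(1-H_{ii})\geq1$. From $0\preceq H\prec I$ we get, for $i\neq j$,
\[
H_{ij}^2\leq\min\{H_{ii}H_{jj},\,(1-H_{ii})(1-H_{jj})\},\qquad
\sum_{l\neq i}H_{il}^2\leq H_{ii}(1-H_{ii}).
\]
Let $\Delta_{ij}=G(H^{-j}_{ii})-G(H_{ii})$. By Eq.~\eqref{eq:loo}, Lemma \ref{lma:pair} and the bound $G'\leq\Lambda$ on $(0,1]$,
\begin{equation}\label{eq:Delta}
\Delta_{ij}+\Delta_{ji}\leq H_{ij}^2\,\min\{2A_iA_j,\ \Lambda(A_i+A_j)\}.
\end{equation}
Call $i$ \textit{good} if $U_\tau(X^+_{-i})\leq4$. Put $D_i=A_i^2$ if $i$ is good, and $D_i=4A_i$ otherwise. The minimum in Eq.~\eqref{eq:Delta} is at most $D_i+D_j$. This is clear if both indices are good or neither is. If only $i$ is good, then
\[
\Lambda A_i+\Lambda A_j\leq A_i^2+\Lambda^2/4+\Lambda A_j\leq A_i^2+4A_j,
\]
since $\Lambda^2/4+\Lambda<4$. Summing over pairs,
\begin{equation}\label{eq:sumpairs}
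\sum_{i\neq j}\Delta_{ij}\leq\sum_{i=1}^{n+1}D_i\sum_{j\neq i}H_{ij}^2 .
\end{equation}
If $i$ is not good, the $i$-th term on the right is at most $4$. If $i$ is good, it equals $\|\bw_\tau(x_i|X^+_{-i})\|^2$ by Eq.~\eqref{eq:loo}, and its mean given $X^+_{-i}$ is $U_\tau(X^+_{-i})$. Goodness of $i$ depends only on $X^+_{-i}$. So the right side of Eq.~\eqref{eq:sumpairs} has mean at most $(n+1)\E\min\{U_\tau(X),4\}$. By exchangeability, the left side has mean $n(n+1)\big(\E G(h_{n,\tau})-\E G(h_{n+1,\tau})\big)$. This proves the inequality.

For $K\equiv1$ we have $h_{n,\tau}=1/(n+\tau)$ and $U_\tau=n/(n+\tau)^2$, and both sides equal $(n+\tau)^{-2}$. \qed

\subsection{Proof of Proposition \ref{prop:finite}}
The spectrum enters through two standard estimates.

\begin{lma}\label{lma:spec}
Let $k\geq0$ be an integer.
\begin{itemize}
\item[i.] If $d_\tau(X)\leq k$, then $\E_xv_\tau(x|X)\geq T_k$.
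\item[ii.] If $\tau>0$, then $\E h_{n,\tau}\leq k/n+T_k/\tau$.
\end{itemize}
\end{lma}
\begin{proof}
Let $\Phi:\ell_2\to\mathbb R^n$ have rows $\phi(x_i)$, and work in an eigenbasis of $\Sigma$. The operator $Q=\Phi^*\bK_\tau^{-1}\Phi$ satisfies $0\preceq Q\preceq I$ and $\Tr Q=d_\tau(X)$. If this trace is at most $k$, then $\sum_j\lambda_jQ_{jj}\leq\lambda_1+\dots+\lambda_k$. Part (i) follows, since $\E_xv_\tau(x|X)=\Tr\Sigma-\Tr(\Sigma Q)$.

For (ii), let $S=\Phi^*\Phi$, so that $d_\tau(X)=\Tr(S(S+\tau)^{-1})$ and $\E S=n\Sigma$. Apply Jensen's inequality to the concave function $t/(t+\tau)$, first for the spectral measure of $S$ at each basis vector and then for the expectation. This gives $\E d_\tau(X)\leq\sum_jn\lambda_j/(n\lambda_j+\tau)\leq k+nT_k/\tau$.
\end{proof}

If $\tau>0$ and $\tau\geq\tau_n$ for $m\leq n<N$, then $U_\tau(X)\leq U_{\tau_n}(X)\leq\mu_n$ for these $n$. Summing Proposition \ref{prop:lev} gives
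\begin{equation}\label{eq:tel}
\E G(h_{m,\tau})-\E G(h_{N,\tau})\leq\sum_{n=m}^{N-1}\frac{u_n}n .
\end{equation}
At sample size $m$, we have $\bar v\geq T_m$ by Lemma \ref{lma:spec}(i), and $\Tr(\bK_{\tau_m}^{-1})\geq\Tr(\bK_\tau^{-1})=(m-d_\tau(X))/\tau$. By Eq.~\eqref{eq:half}, with probability at least $1/2$ given $X$,
\[
\mu_m\geq\frac{\eta_m}{2\tau}\Big(1-\frac{d_\tau(X)}m\Big).
\]
The right side is less than $4$, because $\tau\geq\eta_m$. Therefore $u_m\geq\frac{\eta_m}{4\tau}(1-\E h_{m,\tau})$. Eq.~\eqref{eq:G}, the bound $4\Lambda<10$ and Lemma \ref{lma:spec}(ii) now give
\[
\E G(h_{m,\tau})\geq\frac{\pi^2}6-\frac{10\,\tau}{\eta_m}u_m,\qquad
\E G(h_{N,\tau})\leq\frac{\pi^2}6\Big(\frac kN+\frac{T_k}\tau\Big).
\]
Substituting these into Eq.~\eqref{eq:tel} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pfmain}
\subsubsection{Lower Bounds on Variance}\label{sec:lower}
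\paragraph{The case $\alpha<\alpha_*$.}
Here $0<r<1$, and we show that $\limsup_nn^ru_n>0$. Suppose instead that $u_n=o(n^{-r})$. Use Eq.~\eqref{eq:tel} with $\tau=\tau_m$ and let $N\to\infty$. Lemma \ref{lma:spec}(ii) gives $\E h_{N,\tau}\to0$, so Eq.~\eqref{eq:loo} and Eq.~\eqref{eq:G} yield
\begin{equation}\label{eq:smallh}
\E h_{m+1,\tau_m}\leq\E h_{m,\tau_m}\leq\sum_{n\geq m}\frac{u_n}n=o(m^{-r}).
\end{equation}
Let $k=\lceil m^{1-r}\rceil$, and let $X$ have size $m$. By Markov's inequality, $d_{\tau_m}(X)\leq k$ with probability tending to one. On this event $\bar v\geq T_k$ and $\Tr(\bK_{\tau_m}^{-1})\geq(m-k)/\tau_m$. By Eq.~\eqref{eq:half}, for large $m$ and with probability at least $1/4$,
\begin{equation}\label{eq:exponents}
\mu_m\geq c\,\frac m{s_m}\Big(1+\frac{T_k}{\tau_m}\Big)
\asymp m^{1-\gamma}+m^{-\gamma(\alpha_*-\alpha)+(b-1)r}.
\end{equation}
If $r=\gamma-1$ or $r=\gamma(\alpha_*-\alpha)/b$, one of the last two terms is $m^{-r}$. Then $u_m\geq cm^{-r}$, a contradiction.

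Otherwise $r=(b-1)/b$. By Eq.~\eqref{eq:diag}, $h_{m+1,\tau_m}$ has the law of $v/(v+\tau_m)$, where $v=v_{\tau_m}(x|X)$. The denominator is at most $\sup_xK(x,x)+1$. Hence $\E h_{m+1,\tau_m}\geq cT_k\asymp m^{-(b-1)(1-r)}=m^{-r}$, which contradicts Eq.~\eqref{eq:smallh}.

\paragraph{The case $\alpha\geq\alpha_*$.}
We show that $\limsup_nu_n\log n\geq C_*$. Suppose that $u_n\leq M/\log n$ for all large $n$. Fix $\theta<\theta_1<\theta_2$, and apply Proposition \ref{prop:finite} with
\[
\tau=\max\{\eta_m,\tau_m\}\asymp\eta_m\asymp m^{-\kappa},\qquad k=\lceil m^{\theta_1}\rceil,\qquad N=\lceil m^{\theta_2}\rceil .
\]
As $m\to\infty$, we have $k/N\to0$ and $T_k/\tau\asymp m^{(b-1)(\theta-\theta_1)}\to0$. The left side of Eq.~\eqref{eq:finite} is at most $M\log\theta_2+o(1)$. Thus $M\log\theta_2\geq\pi^2/6$, and letting $\theta_2\downarrow\theta$ gives $M\geq C_*$. This proves part (b).

\subsubsection{The Example for $\alpha<\alpha_*$}
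In both examples, $\rho$ is uniform on $[0,1)$ and
\begin{equation}\label{eq:kernel}
K(x,x')=\sum_{j\geq1}a_j\one_{I_j}(x)\one_{I_j}(x'),\qquad a_j=\frac{j^{-b}}{p_j},
\end{equation}
where $I_j$ is a half-open interval of length $p_j$. The feature map is $\phi(x)=(\sqrt{a_j}\one_{I_j}(x))_j$. We write $n_j$ for the number of sample points in $I_j$. For a binomial variable $W$ with parameters $n$ and $p$, let $\psi_n(p)=\E[W^{-1};W\geq1]$. Since $1/W\leq2/(W+1)$ for $W\geq1$,
\begin{equation}\label{eq:psi}
\psi_n(p)\leq\min\{1,\ np,\ 2/(np)\}.
\end{equation}

For part (a), let the $I_j$ partition $[0,1)$, with $p_j$ proportional to $j^{-1/(1-r)}$. The eigenvalues are exactly $j^{-b}$. The kernel is bounded because $1/(1-r)\leq b$.

Put $\tau=\tau_n\leq1$, and let $x\in I_j$. If $n_j=0$, then $\bw_\tau(x|X)=0$ and $v_\tau(x|X)=a_j$. Otherwise $\bw_\tau(x|X)$ has $n_j$ nonzero entries, each equal to $a_j/(a_jn_j+\tau)\leq1/n_j$, and $v_\tau(x|X)\leq\tau/n_j$ by Eq.~\eqref{eq:v}. With $k=\lceil n^{1-r}\rceil$, it follows that
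\begin{align*}
\E U_\tau(X)&\leq\sum_jp_j\psi_n(p_j)\leq\frac{2k}n+\sum_{j>k}p_j\leq Cn^{-r},\\
\E\bar v&\leq\sum_jj^{-b}e^{-np_j}+C\tau n^{-r}\leq Ck^{1-b}+C\tau n^{-r}.
\end{align*}
In the last step, each term with $j\leq k$ is $O(k^{-b})$, since $np_j\geq ck/j$. Using $\Tr(\bK_\tau^{-1})\leq n/\tau$, the width term is at most
\[
Cn^{1-\gamma}\big(1+k^{1-b}/\tau\big)\asymp n^{1-\gamma}+n^{-\gamma(\alpha_*-\alpha)+(b-1)r}=O(n^{-r}).
\]
Finally $k^{1-b}\leq n^{-r}$, because $r\leq(b-1)/b$. So Eq.~\eqref{eq:bias} gives $\E\bB_n=O(n^{-r})$. This completes part (a).

\subsubsection{The Example for $\alpha\geq\alpha_*$}
We prove slightly more than part (c). Define
\[
\nu=\min\Big\{\kappa,\ \frac{\alpha\gamma}{1+\alpha\gamma-\kappa}\Big\},
\]
where the fraction is read as $1$ if $\alpha=\infty$. Note that $\nu=\kappa$ if $\alpha=\alpha_*$ or $\kappa\leq1$. Hence part (c) follows from part (b) and the next lemma.

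\begin{lma}\label{lma:example}
Let $\alpha\geq\alpha_*$, and suppose that $\vartheta:=\nu/(b-1)>1$. There is a design on $[0,1)$ satisfying A.1, A.3 and A.4, with $\lambda_j\sim j^{-b}$, such that for all $f_*\in\mathcal H$,
\[
\limsup_{n\to\infty}\ (\log n)\,\E R_n\leq\frac{\pi^2\sigma^2}{6\log\vartheta}.
\]
\end{lma}

The proof occupies the rest of this section. Put $c_0=1/\log\vartheta$, and consider the decreasing function
\[
g(t)=\frac{c_0}{t\log t}\Big(1+\frac1{\sqrt{\log t}}\Big),\qquad t>1 .
\]
Choose $L\geq2$ with $g(L+1)\leq1/L$. Cut $[0,1)$ into equal intervals $I_1,\dots,I_L$, called the \textit{roots}, and set $J_1=L+1$. For $i=1,2,\dots$ in turn, cut $I_i$ into
\[
q_i=\lfloor p_i/g(J_i)\rfloor
\]
equal intervals. Call them the \textit{children} of $i$, give them the indices $J_i,\dots,J_i+q_i-1$, and set $J_{i+1}=J_i+q_i$. A child $j$ of $i$ has length
\begin{equation}\label{eq:child}
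g(j)\leq g(J_i)\leq p_j\leq(1+1/q_i)\,g(J_i).
\end{equation}
By induction, $J_i>i$, $p_i\geq g(J_i)$ and $q_i\geq1$, so the construction is well defined. Also by induction,
\begin{equation}\label{eq:partition}
I_i,I_{i+1},\dots,I_{J_i-1}\ \text{ partition }[0,1)\ \text{ for every }i .
\end{equation}
Define $K$ by Eq.~\eqref{eq:kernel}. Let $a_i^-$ be the smallest $a_j$ among the children $j$ of $i$.

\begin{lma}\label{lma:tree}
The construction has the following properties.
\begin{itemize}
\item[i.] $p_j\sim c_0/(j\log j)$, $J_{i+1}\sim J_i$ and $J_i/i\to\infty$.
\item[ii.] $1/a_i^-\leq Ci^\nu e^{-\delta\sqrt{\log i}}$.
\item[iii.] There are finite numbers $\varepsilon_i\to0$ such that the sum of the $a_l$ along any descending path that starts at a child of $i$ lies between $a_i^-$ and $(1+\varepsilon_i)a_i^-$.
\item[iv.] $K$ is bounded, its Gram matrix at distinct points is invertible, and $\lambda_k\sim k^{-b}$.
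\end{itemize}
\end{lma}
\begin{proof}
(i) For $i>L$, Eq.~\eqref{eq:child} and Eq.~\eqref{eq:partition} give $\int_i^{J_i}g\leq1$. Explicitly,
\begin{equation}\label{eq:turn}
\log\frac{\log J_i}{\log i}+\frac2{\sqrt{\log i}}-\frac2{\sqrt{\log J_i}}\leq\log\vartheta .
\end{equation}
In particular $J_i\leq i^\vartheta$. Let $k$ be the parent of $i$, so that $k\to\infty$ as $i\to\infty$. We have $p_i\leq2g(J_k)$ and $i\leq J_k+1/g(J_k)$, so $p_i\log i\leq C/J_k\to0$. Hence $q_i/J_i\leq p_i(\log J_i)/c_0\to0$, which means that $J_{i+1}\sim J_i$.

Now Eq.~\eqref{eq:child} gives $p_j\leq3g(j)$ for large $j$. Since $\sum_{j=i}^{Mi}g(j)\to0$ for each fixed $M$, Eq.~\eqref{eq:partition} forces $J_i/i\to\infty$. Then $q_i\geq\lfloor g(i)/g(J_i)\rfloor\to\infty$, and Eq.~\eqref{eq:child} gives $p_j\sim g(j)$.

(ii) We claim that $J_i\leq Ci^\vartheta e^{-\delta\sqrt{\log i}}$. This is clear if $\log J_i\leq\sqrt\vartheta\log i$. Otherwise Eq.~\eqref{eq:turn} gives
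\[
\frac{\log J_i}{\log i}\leq\vartheta\exp\Big(-\frac{2(1-\vartheta^{-1/4})}{\sqrt{\log i}}\Big)\leq\vartheta-\frac\delta{\sqrt{\log i}}
\]
for large $i$. By (i), $a_j\sim c_0^{-1}j^{1-b}\log j$. So $1/a_i^-\leq CJ_i^{b-1}$, and (ii) follows from $\vartheta(b-1)=\nu$.

(iii) Uniformly over the children $j$ of $i$, part (i) gives $a_j/a_i^-\to1$ and $a_j/a_i\leq C(J_i/i)^{1-b}\to0$. For large $i$, the terms along the path therefore decay geometrically, with a ratio that tends to zero. Only finitely many edges of the whole forest have a ratio above $1/2$, so $\varepsilon_i$ is finite for every $i$.

(iv) Boundedness follows from (iii). Since $p_j\to0$, each of finitely many distinct points is alone in some interval. The Gram matrix thus dominates a positive diagonal matrix.

The $\lambda_k$ are the nonzero eigenvalues of $\sum_jj^{-b}e_j\otimes e_j$ on $L_2(\rho)$, where $e_j=\one_{I_j}/\sqrt{p_j}$. By Eq.~\eqref{eq:partition}, each family $e_i,\dots,e_{J_i-1}$ is orthonormal. Splitting the indices $j\geq k$ into successive families of this form gives
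\[
\lambda_k\leq\Big\|\sum_{j\geq k}j^{-b}e_j\otimes e_j\Big\|\leq k^{-b}+J_k^{-b}+J_{J_k}^{-b}+\dots=(1+o(1))k^{-b}.
\]
Keeping a single family gives $\lambda_{J_i-i}\geq J_i^{-b}$. As $J_i-i\sim J_i\sim J_{i+1}$, monotonicity of the eigenvalues yields $\lambda_k\geq(1-o(1))k^{-b}$.
\end{proof}

\subsubsection{Upper Bound on Variance}
Put $\tau=\tau_n$ and $k_n=c_0n/\log n$. An interval is \textit{occupied} if it contains a sample point.

\paragraph{The kernel term.}
Since $U_\tau\leq U_0$, it suffices to study the kernel interpolant $f=\bw_0(\cdot|X)^TY$. It has the form $f=\sum_jc_j\one_{I_j}$, where the coefficients minimize $\sum_jc_j^2/a_j$ subject to $f(x_l)=y_l$ for all $l$. In particular, $c_j=0$ unless $I_j$ is occupied.

This is the Dirichlet problem for an electrical network \cite{doyle}. Join each occupied interval $j$ to its parent by a resistor of resistance $a_j$, where the parent of a root is a ground held at voltage $0$. The path of intervals containing $x_l$ ends in a terminal held at voltage $y_l$. Then $c_j$ is the voltage difference across the resistor $j$. Each such path eventually stops branching and has finite resistance, so its tail can be replaced by one resistor to make the network finite.

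Let $x$ be different from all sample points. If no occupied interval contains $x$, then $\bw_0(x|X)=0$. Otherwise $f(x)$ is the voltage at $i$, the last occupied interval containing $x$. By reciprocity, $\bw_0(x|X)_l$ is the share of a unit current, injected at $i$, that leaves through terminal $l$ when all terminals are grounded. These weights are non-negative and sum to at most $1$.

Let $o_i\geq1$ be the number of occupied children of $i$. By Lemma \ref{lma:tree}(iii), the branch through each of them has effective resistance between $a_i^-$ and $(1+\varepsilon_i)a_i^-$. The branches are in parallel, so none carries more than $(1+\varepsilon_i)/o_i$ of the current. The branch through the parent of $i$ has resistance at least $a_i$, so it carries at most $(a_i^-/a_i)(1+\varepsilon_i)/o_i$. We have seen that $a_i^-\leq a_i$ for all but finitely many $i$. After enlarging finitely many $\varepsilon_i$, we obtain
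\[
\|\bw_0(x|X)\|^2\leq\max_l\bw_0(x|X)_l\leq\frac{1+\varepsilon_i}{o_i}.
\]
The points whose last occupied interval is $i$ have measure $p_i(1-o_i/q_i)$. Therefore
\[
U_0(X)\leq\sum_{i:\,n_i\geq1}(1+\varepsilon_i)\,p_i\Big(\frac1{o_i}-\frac1{q_i}\Big).
\]
By Cauchy--Schwarz, $1/o_i\leq\sum_j(n_j/n_i)^2$, where the sum is over the children of $i$. Given $n_i$, their counts are multinomial with equal probabilities, so this sum has conditional mean at most $1/n_i+1/q_i$. Hence
\[
\E U_0(X)\leq\sum_i(1+\varepsilon_i)\,p_i\psi_n(p_i)
=\frac{c_0}{\log n}\int_0^\infty(1+\varepsilon_i)\,np_i\,\psi_n(p_i)\Big|_{i=\lceil yk_n\rceil}\,dy .
\]
For fixed $y>0$, Lemma \ref{lma:tree}(i) gives $np_i\to1/y$. For $y\geq1$ and large $n$, it also gives $np_i\leq C/y$. By Eq.~\eqref{eq:psi}, the integrand is at most $C\min\{1,y^{-2}\}$. We apply dominated convergence and the Poisson limit, and substitute $t=1/y$. The integral tends to
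\[
\int_0^\infty\sum_{l\geq1}\frac1l\,\frac{e^{-t}t^l}{l!}\,\frac{dt}t=\sum_{l\geq1}\frac1{l^2}=\frac{\pi^2}6 .
\]
We conclude that
\begin{equation}\label{eq:kernelterm}
\E U_\tau(X)\leq(1+o(1))\,\frac{\pi^2}{6\log\vartheta\,\log n}.
\end{equation}

\paragraph{The width term.}
Let $X'=X_{-n}$. In this paragraph, occupation and the counts $n_j$ refer to $X'$. Let $j(x)$ be the first unoccupied interval containing $x$. Then
\begin{equation}\label{eq:vtree}
a_{j(x)}\leq v_\tau(x|X')\leq Ca_{j(x)}+\tau .
\end{equation}
For the lower bound, keep only the coordinate $j(x)$ in Eq.~\eqref{eq:v}. For the upper bound, take $\bu=0$ if $j(x)$ is a root. Otherwise put unit weight on one sample point in the parent of $j(x)$, and use Lemma \ref{lma:tree}(iii).

By exchangeability, Eq.~\eqref{eq:diag} and $v_\tau(x|X)\leq v_\tau(x|X')$,
\begin{equation}\label{eq:ratio}
\frac1n\E\big[(\bar v+\tau)\Tr(\bK_\tau^{-1})\big]
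\leq\E\frac{v_\tau(x|X')+\tau}{v_\tau(x_n|X')+\tau}
\leq2+C\,\E\frac{a_{j(x)}}{a_{j(x_n)}+\tau}.
\end{equation}
Given $X'$, the points $x$ and $x_n$ are independent, and
\[
\E_xa_{j(x)}\leq\sum_{j:\,n_j=0}j^{-b},\qquad
\E_{x_n}\frac1{a_{j(x_n)}+\tau}\leq C+\sum_{i:\,n_i\geq1}\frac{p_i}{a_i^-+\tau}.
\]
A union bound over the point that occupies $I_i$ gives $\Pb(n_j=0,\,n_i\geq1)\leq(1-p_j)^{n-2}\min\{1,np_i\}$. So the last expectation in Eq.~\eqref{eq:ratio} is at most $S_1(C+S_2)$, where
\[
S_1=\sum_jj^{-b}(1-p_j)^{n-2},\qquad S_2=\sum_i\frac{p_i\min\{1,np_i\}}{a_i^-+\tau}.
\]
For $j\leq k_n$ we have $np_j\geq ck_n/j$, so each such term of $S_1$ is $O(k_n^{-b})$. Hence $S_1\leq Ck_n^{1-b}$.

We next show that $S_2\leq Cn^\kappa e^{-\delta\sqrt{\log n}}$. By Lemma \ref{lma:tree}(ii), a term with $i\leq n$ is at most $Ci^{\nu-1}e^{-\delta\sqrt{\log i}}$. Splitting at $\sqrt n$ and using $\nu\leq\kappa$, these terms obey the required bound. A term with $i>n$ is at most
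\[
\frac C{i\log^2i}\,M_i,\qquad M_i=\frac ni\min\big\{i^\nu e^{-\delta\sqrt{\log n}},\ 1/\tau\big\}.
\]
The first factor is summable, so it suffices to bound $M_i$. If $\nu\leq1$, the first entry of the minimum gives $M_i\leq n^\nu e^{-\delta\sqrt{\log n}}$. If $\nu>1$, then $\alpha<\infty$, and $\min\{A,B\}\leq A^{1/\nu}B^{1-1/\nu}$ gives
\[
M_i\leq Cn^{1+\alpha\gamma(1-1/\nu)}e^{-(\delta/\nu)\sqrt{\log n}} .
\]
The exponent of $n$ is at most $\kappa$, by the definition of $\nu$. This proves the bound on $S_2$.

Since $\kappa=(b-1)+(\gamma-1)$, the width term is at most
\begin{equation}\label{eq:widthterm}
Cn^{1-\gamma}\Big(1+k_n^{1-b}n^\kappa e^{-\delta\sqrt{\log n}}\Big)
\leq Cn^{1-\gamma}+C(\log n)^{b-1}e^{-\delta\sqrt{\log n}}=o\Big(\frac1{\log n}\Big).
\end{equation}

\subsubsection{Upper Bound on Bias}
Eq.~\eqref{eq:vtree} gives $\E\bar v\leq CS_1+\tau\leq Ck_n^{1-b}+Cn^{-\kappa}$. By Eq.~\eqref{eq:bias}, $\E\bB_n$ is polynomially small for every $f_*\in\mathcal H$. Together with Eq.~\eqref{eq:var}, Eq.~\eqref{eq:kernelterm} and Eq.~\eqref{eq:widthterm}, this proves Lemma \ref{lma:example}, and with it Theorem \ref{thm:main}. \qed

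\section{Discussion}
For power-law spectra, the amount of feature noise that matters in the model of \cite{lss} is $nT_n/s$, the tail of the spectrum divided by the overparametrization ratio. If the noise exceeds this level by a power of $n$, polynomial rates are possible, and Theorem \ref{thm:main} gives the best exponent. At or below this level, no choice of eigenfunctions or data distribution beats $C_*\sigma^2/\log n$ for all large $n$. Our examples are built to be extremal. They are discontinuous, and standard kernels may do much worse.

Two questions remain open. The first concerns the range $\alpha>\alpha_*$ with $b+\gamma>3$, where our lower bound holds but we have not matched its constant. Lemma \ref{lma:example} shows that the order $1/\log n$ is still optimal whenever $\nu>b-1$, and in particular for all $b<2$. Beyond that, rare pairs of nearby sample points inflate the width term of our example. We do not know whether noiseless benign overfitting at polynomial width is possible for $b\geq2$. The second question concerns non-Gaussian features and noise. Proposition \ref{prop:lev} does not involve them, but Lemma \ref{lma:bv} does, and another feature law might have another critical level.

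\appendix
\section{Bias-Variance Decomposition}\label{app:bv}
We prove Lemma \ref{lma:bv}. Condition on $X$ and $x$. The $s$ columns of $\bZ$, each extended by the corresponding coordinate of $\bz_x^\xi$, are i.i.d.\ centered Gaussian vectors with covariance
\[
\frac1s\begin{pmatrix}\bK_\tau&K(X,x)\\K(x,X)&K(x,x)+\tau\end{pmatrix}.
\]
Therefore $\bz_x^\xi=\bZ^T\bw_\tau(x|X)+\mathbf r_x$, where $\mathbf r_x\sim\mathcal N\big(0,(v_\tau(x|X)+\tau)I_s/s\big)$ is independent of $\bZ$. Almost surely $\bZ\bZ^\dagger=I$, so
\begin{equation}\label{eq:cond}
(\bZ^\dagger)^T\bz_x^\xi=\bw_\tau(x|X)+(\bZ^\dagger)^T\mathbf r_x,\qquad
\mu_n=U_\tau(X)+\frac{\bar v+\tau}s\Tr\big((\bZ\bZ^T)^{-1}\big).
\end{equation}
In particular $\mu_n\geq U_\tau(X)$.

The matrix $s\bZ\bZ^T$ is Wishart with $s$ degrees of freedom and scale $\bK_\tau$. For a fixed $\bu\neq0$, it is classical \cite[Theorem 3.2.12]{muirhead} that
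\[
\bu^T(\bZ\bZ^T)^{-1}\bu=\frac{s\,\bu^T\bK_\tau^{-1}\bu}{\chi},
\]
where $\chi$ is chi-squared with $s-n+1$ degrees of freedom. Since $\E\chi^{-1}=1/(s-n-1)$, Eq.~\eqref{eq:var} follows.

Let $P=\bK_\tau^{-1}$, and let $\chi_i$ correspond to the $i$-th coordinate vector. By Cauchy--Schwarz,
\[
\Tr\big((\bZ\bZ^T)^{-1}\big)=s\sum_i\frac{P_{ii}}{\chi_i}\geq\frac{s(\Tr P)^2}{\sum_iP_{ii}\chi_i}.
\]
By Markov's inequality, the denominator is at most $2s\Tr P$ with probability at least $1/2$. This gives Eq.~\eqref{eq:half}.

The same decomposition gives
\[
\E[\bB_n\mid X]=\E_x\big(\bw_\tau(x|X)^Tf_*(X)-f_*(x)\big)^2+\frac{(\bar v+\tau)\,f_*(X)^T\bK_\tau^{-1}f_*(X)}{s-n-1}.
\]
The minimum in Eq.~\eqref{eq:v} is attained at $\bw_\tau(x|X)$. So for $f_*\in\mathcal H$, the first term is at most $\|f_*\|_{\mathcal H}^2\bar v$ by Cauchy--Schwarz. Also $f_*(X)^T\bK_\tau^{-1}f_*(X)\leq\|f_*\|_{\mathcal H}^2$, because $\Phi^*\bK_\tau^{-1}\Phi\preceq I$. This proves Eq.~\eqref{eq:bias}. \qed

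\section{Properties of the Function $G$}\label{app:G}
Let $\varphi(t)=t/(1-e^{-t})$. Summing $(j+1/h)^{-2}=\int_0^\infty te^{-(j+1/h)t}\,dt$ over $j\geq0$ gives $G(h)=\int_0^\infty e^{-t/h}\varphi(t)\,dt$. Differentiating and substituting $t=hy$,
\[
G'(h)=\int_0^\infty ye^{-y}\varphi(hy)\,dy .
\]
Now $\varphi(t)=t/2+(t/2)\coth(t/2)$. The function $z\coth z$ is even and at least $1$, and its second derivative is $2(z\coth z-1)/\sinh^2z\geq0$. Hence $\varphi$ is at least $1$, increasing and convex on $(0,\infty)$, and $G'$ inherits these three properties. Finally, differentiating the series gives $G'(1)=2\sum_{l\geq1}l^{-3}=2.404\ldots$

\section{Proof of Corollary \ref{cor:prob}}
Let $V=\bV_n/\sigma^2$, and condition on $X$ and $\bZ$. For each $x$, the coordinates of the vector in Eq.~\eqref{eq:cond} are Gaussian. Every Gaussian variable $\omega$, centered or not, satisfies $\E\omega^4\leq3(\E\omega^2)^2$. Jensen's inequality in $\xi$ and Minkowski's inequality in $x$ and the coordinates then give $\E[V^2\mid X,\bZ]\leq3\mu_n^2$. (If the test noise is held fixed in $\bV_n$, as in \cite{lss}, the Jensen step is simply omitted.)

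Fix $M>3$ and put $t=\min\{1,4/\mu_n\}$. Since $\min\{V,M\}\geq tV-t^2V^2/(4M)$,
\[
\E[\min\{V,M\}\mid X,\bZ]\geq t\mu_n-\frac{3(t\mu_n)^2}{4M}\geq\Big(1-\frac3M\Big)\min\{\mu_n,4\}.
\]
Taking expectations gives $(1-3/M)u_n\leq\ell_n+M\,\Pb(V>\ell_n)=\ell_n+o(t_n)$. Divide by $t_n$, take upper limits and let $M\to\infty$. We get $\limsup_n\ell_n/t_n\geq\limsup_nu_n/t_n$, and Section \ref{sec:lower} bounds the right side. \qed

\section{Proof of Corollary \ref{cor:width}}
Fix any $M\geq1$ such that $\tau_n\leq M\eta_n$ for all $n$. Apply Proposition \ref{prop:finite} with $\tau=M\eta_m$, $k=qm$ and $N=2qm$. The left side of Eq.~\eqref{eq:finite} tends to zero as $m\to\infty$, so $\liminf_mT_{qm}/\eta_m\geq M/2$. Since $M$ can be arbitrarily large, the first claim follows.

If $\lambda_j\asymp e^{-j}$, it gives $s_n\geq e^{(q-1)n}$ for large $n$, and $q$ is arbitrary. If $s_n\leq n^\gamma$ for large $n$, it gives $T_{qn}\geq n^{-\gamma}T_n$ for large $n$. Iterating along the powers of $q\geq2$ and using the monotonicity of $T_n$,
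\[
\limsup_{n\to\infty}\frac{\log(1/T_n)}{\log^2n}\leq\frac{\gamma}{2\log q}.
\]
Letting $q\to\infty$ completes the proof. \qed

\end{document}
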